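# Optimal Regret Rates for Contextual Combinatorial Gaussian Process Bandits With Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits whose available base arms change from round to round and whose mean outcomes are drawn from a Gaussian process (GP). Nika, Elahi and Tekin bounded the regret by $\tilde O(\sqrt{\lambda^*(K)KT\gamma_{KT}})$, where $K$ is the largest action size, $\gamma_{KT}$ is the information gain, and $\lambda^*(K)$ can be as large as $K$. We improve this bound in both $K$ and $T$. For every kernel, we replace the factor $\lambda^*(K)$ by an additive term that does not depend on the noise. For Matérn-$\nu$ kernels on $[0,1]^D$, the resulting bound is optimal jointly in $K$ and $T$, up to logarithms. We then show that for linear rewards the rate $\sqrt{T\gamma_T}=T^{(\nu+D)/(2\nu+D)}$ can be beaten. Suppose that the number of arms per round is bounded and that feasible actions differ by exchanges of at most $p+1$ arms, with $p<\nu$. Then Thompson sampling has expected regret
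$$\tilde O\Big(T^{\max\{\frac12,\ \frac{\nu+D}{3\nu+D-p}\}}\Big).$$
We prove that this exponent is optimal, and that no gain is possible when $p\ge\nu$. The case $p=1$ includes top-$K$ selection and the ordinary contextual GP bandit.

## 1 Introduction

In a multi-armed bandit, an agent learns the value of its actions only by taking them. Contextual bandits attach side information to the actions. Combinatorial semi-bandits let the agent play several base arms together and see the outcome of each (Chen et al., 2013). Applications such as crowdsourcing and recommendation have both features, and their supply of arms also changes over time. The resulting model is the contextual combinatorial multi-armed bandit with changing action sets (C3-MAB).

An arm may appear only once in this model, so the agent has to generalize across contexts. Nika et al. (2025) achieve this with a GP prior. Their algorithm O'CLOK-UCB satisfies, with probability at least $1-\delta$,
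$$R_\alpha(T)\le\sqrt{8B^2(\lambda^*(K)+\sigma^2)\,\beta_TKT\bar\gamma}.\tag{1}$$
Here $\lambda^*(K)$ is the largest eigenvalue of the posterior covariance matrix of any selected action, $\bar\gamma$ is the information gain, and $\beta_T$ is logarithmic. They ask how tight the dependence on $K$ is. We answer this question for Matérn kernels, and find that the combinatorial structure affects even the exponent of $T$.

### 1.1 Our contributions

For a Matérn-$\nu$ kernel in dimension $D$, put
$$\rho_0=\frac{\nu+D}{2\nu+D},\qquad \rho=\max\Big\{\frac12,\frac{\nu+D}{3\nu+D-p}\Big\},\qquad \Psi(K,T)=(KT)^{\rho_0}+KT^{(1-\nu/D)_+},$$
where $p$ is the exchange order of Definition 1.

- **General rewards.** For the algorithm and assumptions behind (1), we remove $\lambda^*(K)$ at an additive cost (Theorem 1). For Matérn kernels the bound becomes $\tilde O(\Psi(K,T))$.
- **A smaller exponent.** For linear rewards and $p<\nu$, Thompson sampling attains the exponent $\rho<\rho_0$ (Theorem 2). For top-$K$ selection with $\nu=5/2$, the exponent drops from $11/16$ to $11/19$ when $D=3$, and from $7/12$ to $1/2$ when $D=1$. This bound is polynomial in the number $M$ of arms per round. When $\nu>2p$, we also beat $\rho_0$ with only logarithmic dependence on $M$.
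- **Matching lower bounds.** Both $\Psi(K,T)$ and $T^\rho$ are lower bounds for every algorithm, under the GP prior itself (Theorem 3).

### 1.2 Related work

Information gain bounds for GP bandits are due to Srinivas et al. (2012), and Krause and Ong (2011) extended them to contexts. The works closest to ours are Nika et al. (2025) and Sandberg et al. (2025). The latter prove bounds of the form (1) in expectation for additive rewards, including for Thompson sampling, and point out the lack of Bayesian lower bounds.

It is already known that the cost of batching can be made additive. Takemura et al. (2021) showed this for linear models, and Takeno and Iwazaki (2026b) did so for parallel kernel bandits. Transferred to the C3-MAB, their counting arguments give an additive term of order $K\gamma_{KT}$, or $\tilde O(K^{1+D/(2\nu)})$ for Matérn kernels. What is new in Theorem 1 is the optimal additive term. It has the order that Takeno and Iwazaki obtain for noiseless observations.

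The exponent $\rho_0$ cannot be lowered by estimating $\gamma_T$ better, since Janz et al. (2026) show that $\gamma_T\asymp T^{D/(2\nu+D)}$. It is also optimal when the unknown function ranges over a ball of the reproducing kernel Hilbert space (RKHS), as shown by Scarlett et al. (2017). Ma and Scarlett (2026) extend that lower bound to general kernels.

Under a smooth GP prior and with a *fixed* action set, regret $\tilde O(\sqrt T)$ is attainable (Scarlett, 2018; Iwazaki, 2025; Takeno and Iwazaki, 2026a; Zheng, 2026). These proofs rely on the queries gathering near one maximizer. With changing action sets there is no such point, and Theorem 3 shows that $\sqrt T$ is unattainable when $\nu<p+D$. We know of no earlier bound below $T^{\rho_0}$ for arbitrary sequences of action sets.

**Table 1.** Regret for Matérn kernels, up to logarithmic factors. The exponent $\rho'\le\rho_0$ is defined in Theorem 2.

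| Work | Rewards | Upper bound | Matching lower bound |
|---|---|---|---|
| Nika et al. (2025) | Lipschitz | $\sqrt K(KT)^{\rho_0}$ | No |
| Sandberg et al. (2025) | Additive | $\sqrt K(KT)^{\rho_0}$ | No |
| Method of Takeno and Iwazaki (2026b) | Lipschitz | $(KT)^{\rho_0}+K^{1+D/(2\nu)}$ | No |
| Theorem 1 | Lipschitz | $\Psi(K,T)$ | Yes, in $K$ and $T$ |
| Theorem 2, $M$ fixed | Linear, $p<\nu$ | $T^\rho$ | Yes, in $T$ |
| Theorem 2, any $M$ | Linear, $p<\nu$ | $KT^{\rho'}$ | Not proved |

Section 2 sets up the problem, Section 3 describes the algorithms, and Section 4 states the results. Section 5 concludes, and Appendix A contains the proofs.

## 2 Problem formulation

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|v\|_A^2=\langle v,Av\rangle$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the kernel, $D$ and the noise level $\sigma$. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\ell=\log(3MT)$.

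### 2.1 Base arms, super arms and rewards

An *instance* specifies the following for each round $t\le T$:

- $M_t\le M$ base arms, with contexts $x_{t,m}\in\mathcal X$ that need not be distinct;
- a nonempty family $\mathcal S_t$ of feasible super arms $S\subseteq[M_t]$, each with $|S|\le K$;
- for each $S\in\mathcal S_t$, an expected reward $u_{t,S}(f)$, which is a known function of $(f(x_{t,m}))_{m\in S}$.

As in Nika et al. (2025), the instance is arbitrary but fixed, so it does not depend on $f$ or on the observations. In round $t$ the agent sees that round's data and selects $S_t\in\mathcal S_t$. For each $m\in S_t$ it then observes $f(x_{t,m})$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Assumption 1.** Each $u_{t,S}$ is nondecreasing in every coordinate and $B$-Lipschitz in the $\ell_1$ norm.

The rewards are *linear* if $u_{t,S}(f)=\sum_{m\in S}w_{t,m}f(x_{t,m})$ with known weights $w_{t,m}\in[0,1]$.

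**Definition 1.** Let $p\ge1$ be an integer. An instance has *exchange order* $p$ if the following holds for all $t$ and all $S,S'\in\mathcal S_t$. The set $S\triangle S'$ can be partitioned into parts of size at most $p+1$, in such a way that $S\triangle E\in\mathcal S_t$ for every union $E$ of parts.

Every instance has exchange order $2K-1$, by using a single part. Top-$K$ selection, in which all $K$-element sets are feasible, has exchange order $1$. So does selection with a fixed quota from each of several disjoint groups.

### 2.2 The learning problem

For $\alpha\in(0,1]$, an $\alpha$-approximation oracle receives values for the base arms. It returns a super arm whose reward under those values is at least $\alpha$ times the optimum. The regret is
$$R_\alpha(T)=\sum_{t=1}^T\Big(\alpha\max_{S\in\mathcal S_t}u_{t,S}(f)-u_{t,S_t}(f)\Big).$$
We write $S_t^*$ for the maximizer, with ties broken by a fixed rule. Expectations are taken over $f$, the noise and the agent's randomness.

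### 2.3 The GP prior

Let $f$ be a centered GP with kernel $k$, where $k(x,x)\le1$. Let $\mathcal H$ be its RKHS, and put $\phi(x)=k(x,\cdot)$ and $\phi_{t,m}=\phi(x_{t,m})$. The vectors $\phi_{t,m}$ span a space of dimension at most $MT$. We may write $f(x_{t,m})=\langle\theta,\phi_{t,m}\rangle$, with $\theta$ a standard Gaussian vector in that space. After round $t$, the posterior of $\theta$ is Gaussian with covariance $V_t^{-1}$, where
$$V_t=I+\sigma^{-2}\sum_{j\le t}X_j,\qquad X_t=\sum_{m\in S_t}\phi_{t,m}\phi_{t,m}^\top .$$
The posterior mean and standard deviation of $f(x)$ are denoted $\mu_t(x)$ and $\sigma_t(x)$. At the contexts of the instance, $\sigma_t(x)=\|\phi(x)\|_{V_t^{-1}}$.

In the *Matérn setting*, $\mathcal X=[0,1]^D$ and $k$ is the Matérn kernel on $\mathbb R^D$ with smoothness $\nu>0$, a fixed lengthscale, and $k(x,x)=1$. Its spectral density is comparable to $(1+|\zeta|^2)^{-\nu-D/2}$. Consequently (Wendland, 2004, Theorem 10.12),
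$$\|g\|_{\mathcal H}^2\asymp\int_{\mathbb R^D}(1+|\zeta|^2)^{\nu+D/2}|\hat g(\zeta)|^2\,d\zeta.\tag{2}$$

### 2.4 Information gain

Let $\bar\gamma$ be the maximum of $\frac12\log\det V_T$ over feasible sequences of super arms. This is the quantity $\gamma_{KT}(\cup_{t\le T}\mathcal X_t)$ of Nika et al. (2025). We also define
$$\Gamma(n)=\sup\Big\{\log\det\Big(I+\sum_ia_i\phi(x_i)\phi(x_i)^\top\Big):x_i\in\mathcal X,\ a_i\ge0,\ \sum_ia_i\le n\Big\},$$
where the sums are finite, and
$$d_\varepsilon=\sup\{n\ge0:n\le2\Gamma(n/\varepsilon^2)\},\qquad \omega_T=\int_0^1\min\{T,d_\varepsilon\}\,d\varepsilon.$$
The number $d_\varepsilon$ acts as the dimension of the prior at accuracy $\varepsilon$. Neither $d_\varepsilon$ nor $\omega_T$ depends on $K$ or $\sigma$.

## 3 The learning algorithms

Both algorithms are taken unchanged from earlier work. Neither needs to know $T$ or $p$.

**O'CLOK-UCB** (Nika et al., 2025). Fix $\delta\in(0,1)$ and let $\beta_t=2\log(M\pi^2t^2/(3\delta))$. In round $t$:

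1. Compute $i_t(x)=\mu_{t-1}(x)+\sqrt{\beta_t}\,\sigma_{t-1}(x)$ at each available context.
2. Play the super arm that the $\alpha$-approximation oracle returns for these values.
3. Update the posterior.

**Thompson sampling, or GP-TS** (Russo and Van Roy, 2014; Sandberg et al., 2025). In round $t$:

1. Draw a fresh sample $\tilde\theta_t$ from the posterior of $\theta$.
2. Play the best super arm for the values $\langle\tilde\theta_t,\phi_{t,m}\rangle$, breaking ties as for $S_t^*$.
3. Update the posterior.

## 4 Regret bounds

### 4.1 General rewards

**Theorem 1.** Under Assumption 1, O'CLOK-UCB satisfies, with probability at least $1-\delta$,
$$R_\alpha(T)\le2B\sqrt{\beta_T}\Big(4\sigma\sqrt{KT\bar\gamma}+K\min\{\omega_T,4\bar\gamma\}\Big).$$
Moreover, $\mathbb ER_\alpha(T)$ is at most the right-hand side plus $B\delta$.

The proof counts the uncertain arms separately at each accuracy.

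**Lemma 1.** For any feasible sequence of super arms and any $\varepsilon>0$, the number of pairs $(t,m)$ with $m\in S_t$ and $\sigma_{t-1}(x_{t,m})>\varepsilon$ is at most $(\sigma^2/\varepsilon^2+K)\min\{d_\varepsilon,4\bar\gamma\}$.

**Corollary 1.** The bound in Theorem 1 is at most $CB\sqrt{\beta_T}$ times:

- $\sigma\sqrt{DKT\log(1+KT/\sigma^2)}+KD$ for the linear kernel, with $C$ absolute;
- $\sqrt{KT\log^{D+1}(2KT)}+K$ for the RBF kernel on $[0,1]^D$;
- $(KT)^{\rho_0}+K\sum_{t\le T}t^{-\nu/D}$ in the Matérn setting.

**Remark 1.** For RBF and Matérn kernels, $k$ is bounded below on $\mathcal X\times\mathcal X$ by a positive constant. Hence $\lambda^*(K)\ge cK$ whenever $|S_1|=K$. The leading term of Theorem 1 is then smaller than (1) by a factor of order $\sqrt K$.

### 4.2 Linear rewards

The next theorem is our main upper bound.

**Theorem 2.** In the Matérn setting, consider an instance with linear rewards and exchange order $p<\nu$. Put $\nu'=\max\{\nu,2(\nu-p)\}$ and $\rho'=(\nu'+D)/(2\nu'+D)$. Then GP-TS satisfies
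$$\mathbb ER_1(T)\le\tilde O\Big(K\min\big\{(M^{p+1}T)^{\rho},\ T^{\rho'}\big\}\Big).$$

The proof divides the exchanges according to their prior variance. An exchange with large prior variance is rarely close to a tie. An exchange with small prior variance is often close to a tie, but the next lemma shows that all such exchanges lie near a subspace of low dimension. They are therefore learned quickly.

Call a set $\mathcal L\subset\mathcal H$ *$(s,b)$-compressible* if, for each integer $m\ge0$, some orthogonal projection $P_m$ of rank at most $m$ satisfies $\|(I-P_m)L\|\le s(m+1)^{-b}$ for all $L\in\mathcal L$.

**Lemma 2.** In the Matérn setting:

1. The set $\{\phi(x):x\in\mathcal X\}$ is $(C,\nu/D)$-compressible.
2. Let $p<\nu$ and $s>0$. The set of vectors $L=\sum_{i=0}^pa_i\phi(x_i)$ with $a_i\in\mathbb R$, $x_i\in\mathcal X$ and $\|L\|\le s$ is $(Cs,(\nu-p)/D)$-compressible.

**Remark 2.** Theorem 2 extends, with an extra factor $B$, to any nondecreasing $B$-Lipschitz function of a linear reward. Also, the proof of its first bound only uses that $S_t\triangle E$ is feasible for each single part $E$. That bound therefore holds with $p=1$ for the bases of any matroid, by the bijective exchange theorem of Brualdi (1969).

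### 4.3 Lower bounds

**Theorem 3.** In the Matérn setting, let $K,T\ge1$, $M\ge2K$ and $1\le p\le2K-1$. In each case below there is an instance on which every algorithm obeys the stated bound, even if it knows the instance in advance.

- **(a)** With rewards satisfying Assumption 1 for $B=1$, we have $\mathbb ER_1(T)\ge c\Psi(K,T)$.
- **(b)** With linear rewards and exchange order $p>\nu$, we have $\mathbb ER_1(T)\ge c\Psi(K,T)$. For $p=\nu$ the bound is $c\Psi(K,T)/\sqrt{\log(eT)}$.
- **(c)** With linear rewards and exchange order $p<\nu$, we have $\mathbb ER_1(T)\ge cT^\rho$. If $p=1$ and $D\ge2$, this holds with unit weights and with a choice between two single arms in each round.

**Corollary 2.** Under the conditions of Theorem 3, the minimax expected regret over instances satisfying Assumption 1 is $\tilde\Theta(B\Psi(K,T))$. Over linear instances of exchange order $p$, it is
$$\tilde\Theta(\Psi(K,T))\ \text{ if }p\ge\nu,\qquad\qquad\tilde\Theta(T^\rho)\ \text{ if }p<\nu\text{ and }M\text{ is fixed}.$$
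In particular, over all linear instances with $K$ and $M$ fixed, the optimal exponent of $T$ is
$$\max\Big\{\frac12,\ \frac{\nu+D}{2\nu+D+(\nu+1-2K)_+}\Big\}.$$

## 5 Conclusion

For Matérn priors and general rewards, O'CLOK-UCB is optimal in $K$ and $T$ up to logarithms. For linear rewards and boundedly many arms per round, the information gain exponent is optimal exactly when $p\ge\nu$. Below that threshold, GP-TS attains the smaller optimal exponent $\rho$.

Theorem 2 has limitations. It needs exact maximization, and it bounds the expected regret, so Markov's inequality gives a high-probability version only at the cost of a factor $1/\delta$. For $p<\nu$, we have not determined the optimal dependence on $K$ and $M$, or whether O'CLOK-UCB attains the exponent $\rho$.

## Appendix A: Missing proofs

### A.1 Auxiliary lemmas

The first proof refines the potential counts of Takemura et al. (2021) and Takeno and Iwazaki (2026b). It rescales features by their uncertainty, a device also used by He et al. (2022).

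**Proof of Lemma 1.** Let $N_t\le K$ be the number of counted arms in round $t$. Put $N=\sum_tN_t$, $\tau^2=\sigma^2+K\varepsilon^2$ and $n=N\varepsilon^2/\tau^2$.

We construct matrices $U_t\preceq V_t$ by induction, starting from $U_0=I$. Each counted arm of round $t$ has $\|\phi_{t,m}\|_{U_{t-1}^{-1}}\ge\sigma_{t-1}(x_{t,m})>\varepsilon$. Set
$$\tilde\phi_{t,m}=\frac{\varepsilon\,\phi_{t,m}}{\|\phi_{t,m}\|_{U_{t-1}^{-1}}},\qquad U_t=U_{t-1}+\tau^{-2}\sum_{m\text{ counted}}\tilde\phi_{t,m}\tilde\phi_{t,m}^\top.$$
The scaling factors are below one and $\tau\ge\sigma$, so $U_t\preceq V_t$.

For $A\succeq0$ we have $\det(I+A)\ge1+\operatorname{tr}A$. Since $N_t\varepsilon^2/\tau^2\le1$, it follows that
$$\log\frac{\det U_t}{\det U_{t-1}}\ge\log\Big(1+\frac{N_t\varepsilon^2}{\tau^2}\Big)\ge\frac{N_t\varepsilon^2}{2\tau^2}.$$
Summing over $t$ gives $n\le2\log\det U_T\le4\bar\gamma$.

The coefficients of the matrices $\phi_{t,m}\phi_{t,m}^\top$ in $U_T$ sum to at most $N/\tau^2=n/\varepsilon^2$. Hence also $n\le2\Gamma(n/\varepsilon^2)$, so $n\le d_\varepsilon$. Finally, $N=(\sigma^2/\varepsilon^2+K)n$. ∎

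**Proof of Lemma 2.** Fix a smooth function $\chi$ that equals one near $\mathcal X$ and has compact support in $(-\pi,\pi)^D$. For $g\in\mathcal H$, let $(g_n)_{n\in\mathbb Z^D}$ be the Fourier coefficients of $\chi g$. Multiplication by $\chi$ maps each Sobolev space on $\mathbb R^D$ boundedly into the corresponding space on the torus. Thus (2) gives
$$\sum_n(1+|n|)^{2\nu+D}|g_n|^2\le C\|g\|_{\mathcal H}^2.$$

Let $G_0=\mathcal H$. For $m\ge1$, let $r$ be the largest integer with $(2r-1)^D\le m$, and let $G_m=\{g:g_n=0\text{ for }|n|_\infty<r\}$. This closed subspace has codimension at most $m$. For an integer $0\le j<\nu$, applying Cauchy–Schwarz to $\sum_n(1+|n|)^j|g_n|$ gives
$$\|g\|_{C^j(\mathcal X)}\le C(m+1)^{-(\nu-j)/D}\|g\|_{\mathcal H}\qquad(g\in G_m).\tag{3}$$
Let $P_m$ project onto $G_m^\perp$. Then $\|(I-P_m)L\|$ is the supremum of $|\langle L,g\rangle|$ over the unit ball of $G_m$. Part 1 follows from (3) with $j=0$.

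For part 2 we use Kergin interpolation (Kergin, 1980; Micchelli and Milman, 1980). Let $x_0,\dots,x_p$ be any points of a convex set on which $g$ is $C^p$, and let $\Sigma_j=\{\lambda\in[0,1]^j:\sum_i\lambda_i\le1\}$. Then the polynomial
$$\Pi g(x)=g(x_0)+\sum_{j=1}^p\int_{\Sigma_j}\nabla^jg\Big(x_0+\sum_{i=1}^j\lambda_i(x_i-x_0)\Big)[x-x_0,\dots,x-x_{j-1}]\,d\lambda$$
agrees with $g$ at $x_0,\dots,x_p$.

The degree of $\Pi g$ is at most $p$. The formula bounds its coefficients by $C\|g\|_{C^p(\mathcal X)}$, however close together the points are. Therefore $\|\chi\Pi g\|_{\mathcal H}\le C\|g\|_{C^p(\mathcal X)}$. For $L=\sum_ia_i\phi(x_i)$ we obtain
$$|\langle L,g\rangle|=\Big|\sum_ia_ig(x_i)\Big|=|\langle L,\chi\Pi g\rangle|\le C\|L\|\,\|g\|_{C^p(\mathcal X)}.$$
Now apply (3) with $j=p$. ∎

Compressibility controls log-determinants. For point evaluations, the next lemma recovers the Matérn bound of Janz et al. (2026).

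**Lemma 3.** Let $\mathcal L$ be $(s,b)$-compressible with $b>0$. Let $A=\sum_ia_iL_iL_i^\top$ be a finite sum with $L_i\in\mathcal L$, $a_i\ge0$ and $\sum_ia_i\le n$. Then $\log\det(I+A)\le C_b(ns^2)^{1/(2b+1)}$.

**Proof.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$. With $m=\lfloor j/2\rfloor$,
$$\frac j2\lambda_j\le\sum_{i>m}\lambda_i\le\operatorname{tr}((I-P_m)A)\le ns^2(2/j)^{2b}.$$
Hence $\log\det(I+A)\le\int_0^\infty\log\big(1+ns^2(2/y)^{2b+1}\big)\,dy$. The integral converges, and rescaling $y$ gives the claim. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The first step follows Lemmas 2 and 3 of Nika et al. (2025). Put
$$e_{t,m}=\big(|f(x_{t,m})-\mu_{t-1}(x_{t,m})|-\sqrt{\beta_t}\,\sigma_{t-1}(x_{t,m})\big)_+.$$
At $x_{t,m}$ we have $f\le i_t+e_{t,m}$ and $i_t\le f+2\sqrt{\beta_t}\sigma_{t-1}+e_{t,m}$. The oracle guarantees $\alpha u_{t,S_t^*}(i_t)\le u_{t,S_t}(i_t)$. Assumption 1 then gives
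$$R_\alpha(T)\le2B\sqrt{\beta_T}\sum_t\sum_{m\in S_t}\sigma_{t-1}(x_{t,m})+2B\sum_t\sum_{m\le M_t}e_{t,m}.$$
Gaussian tail bounds give $\mathbb P(e_{t,m}>0)\le2e^{-\beta_t/2}$ and $\mathbb Ee_{t,m}\le e^{-\beta_t/2}$. Since $\sum_tMe^{-\beta_t/2}\le\delta/2$, the last term vanishes with probability at least $1-\delta$ and has mean at most $B\delta$.

The sum of standard deviations equals $\int_0^1N(\varepsilon)\,d\varepsilon$, where $N(\varepsilon)\le KT$ is the count in Lemma 1. By that lemma,
$$N(\varepsilon)\le\min\{KT,4\sigma^2\bar\gamma/\varepsilon^2\}+K\min\{T,d_\varepsilon,4\bar\gamma\}.$$
The two terms integrate to at most $4\sigma\sqrt{KT\bar\gamma}$ and $K\min\{\omega_T,4\bar\gamma\}$. ∎

**Proof of Corollary 1.** In every case $\bar\gamma\le\frac12\Gamma(KT/\sigma^2)$.

For the linear kernel, $\Gamma(n)\le D\log(1+n/D)\le4D(n/D)^{1/4}$. This gives $d_\varepsilon\le16D\varepsilon^{-2/3}$ and $\omega_T\le48D$.

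For the Matérn kernel, Lemmas 2 and 3 give $\Gamma(n)\le Cn^{D/(2\nu+D)}$. Hence $d_\varepsilon\le C\varepsilon^{-D/\nu}$ and $\omega_T\le C\sum_{t\le T}t^{-\nu/D}$.

The RBF spectral density is at most a constant times the Matérn density with $\nu=2D$. The same domination holds for Gram matrices, so $\omega_T\le C$. Finally, $\bar\gamma\le C\log^{D+1}(2KT)$ by Theorem 5 of Srinivas et al. (2012). ∎

### A.3 Proof of Theorem 2

We split the regret into exchanges, as Kveton et al. (2014) do for matroids. Let $v_{t,S}=\sum_{m\in S}w_{t,m}\phi_{t,m}$. For every pair of feasible sets, fix a partition as in Definition 1. To each part $E$ of $S_t\triangle S_t^*$, associate the vector
$$L=\sum_{m\in E\cap S_t^*}w_{t,m}\phi_{t,m}-\sum_{m\in E\cap S_t}w_{t,m}\phi_{t,m}.$$
Let $\mathcal P_t$ be the list of these vectors. It has at most $2K$ entries, each of norm at most $p+1$. Its entries are distinct members of a deterministic list of at most $(2M+1)^{p+1}$ *candidates*, one for each signed subset of $[M_t]$ of size at most $p+1$.

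The regret of round $t$ is $\sum_{L\in\mathcal P_t}\langle\theta,L\rangle$. Since $S_t\triangle E$ is feasible and $S_t$ is optimal for $\tilde\theta_t$,
$$\langle\tilde\theta_t,L\rangle\le0\qquad(L\in\mathcal P_t).\tag{4}$$

The next lemma shows that GP-TS learns about exchanges even though it observes only one side of each. It uses probability matching (Russo and Van Roy, 2014). Learning differences through randomized play is also the idea behind Krishnamurthy et al. (2018).

**Lemma 4.** Let $\mathcal L$ be a deterministic $(s,b)$-compressible set, and let $\varepsilon>0$. The expected number of pairs $(t,L)$ with $L\in\mathcal P_t$, $L\in\mathcal L$ and $\|L\|_{V_{t-1}^{-1}}>\varepsilon$ is at most
$$2K+CK(\ell/\varepsilon^2)^{1+1/(2b)}s^{1/b},$$
where $C$ may also depend on $b$.

**Proof.** Let $\mathbb E_{t-1}$ denote expectation given the agent's history before round $t$. Let $n_t$ be the conditional expectation of the number of counted vectors in round $t$. Put $n=\sum_tn_t$ and
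$$A_t=\mathbb E_{t-1}\sum_{L\text{ counted in round }t}LL^\top,\qquad W_t=I+K^{-1}\sum_{j\le t}A_j.$$

*Step 1: comparison with the design.* The parts are disjoint, so Cauchy–Schwarz gives
$$\sum_{L\in\mathcal P_t}LL^\top\preceq(p+1)\sum_{m\in S_t\triangle S_t^*}\phi_{t,m}\phi_{t,m}^\top.$$
Given the history, $S_t$ and $S_t^*$ have the same law. Hence $A_t\preceq2(p+1)\mathbb E_{t-1}X_t$.

*Step 2: concentration.* For a fixed symmetric matrix $H$ and a random symmetric matrix $Y$, Corollary 3.3 of Tropp (2012) states that $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}$. We have $0\preceq X_t\preceq KI$, and $e^{-y}\le1-y/2$ on $[0,1]$. Therefore $\log\mathbb E_{t-1}e^{-X_t/K}\preceq-\mathbb E_{t-1}X_t/(2K)$. It follows that
$$\operatorname{tr}\exp\Big(K^{-1}\sum_{j\le t}\big(\tfrac12\mathbb E_{j-1}X_j-X_j\big)\Big)$$
is a nonnegative supermartingale with initial value at most $MT$. By the maximal inequality, with probability at least $1-1/T$,
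$$\sum_{j\le t}\mathbb E_{j-1}X_j\preceq2\sum_{j\le t}X_j+2K\log(MT^2)I\qquad\text{for all }t\le T.$$
On this event, Step 1 gives $W_t\preceq C\ell V_t$ for all $t\le T$.

*Step 3: the potential.* Put $y_t=K^{-1}\operatorname{tr}(W_{t-1}^{-1}A_t)$. Since $y_t\le2(p+1)^2$, we have
$$y_t\le C\log(1+y_t)\le C\log(\det W_t/\det W_{t-1}).$$
The matrix $W_T-I$ has the form required by Lemma 3, with total weight $n/K$. On the event of Step 2, therefore,
$$\varepsilon^2n\le\sum_t\operatorname{tr}(V_{t-1}^{-1}A_t)\le C\ell K\log\det W_T\le C\ell K(ns^2/K)^{1/(2b+1)}.$$
Solving for $n$ gives the second term of the claim. Since $n\le2KT$ always, the complementary event contributes at most $2K$ to $\mathbb En$. ∎

Next we show that near ties are rare. Anti-concentration of the prior also underlies the Bayesian bounds of Atsidakou et al. (2023). For related estimates on near-maximizers of a GP, see Zheng (2026) and the work of Ota cited there.

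**Lemma 5.** For every $t$ and all $\varepsilon,s>0$, the expected number of $L\in\mathcal P_t$ with $0\le\langle\theta,L\rangle\le\varepsilon$ and $\|L\|>s$ is at most
$$C\min\{M^{p+1}\varepsilon/s,\ K\sqrt\ell\,\varepsilon/s^2\}.$$

**Proof.** For a fixed candidate with $\|L\|>s$, the density of $\langle\theta,L\rangle$ is at most $1/s$. Summing over the candidates gives the first bound.

For the second, let $F(z)=\max_{S\in\mathcal S_t}\langle z,v_{t,S}\rangle$ and $\tau=\varepsilon/s$. Let $Z$ be a standard Gaussian vector independent of everything else. Exchanging any union of parts in $S_t^*$ gives a feasible set, because the result is $S_t$ with the remaining parts exchanged. Hence
$$F(\theta+\tau Z)\ge F(\theta)+\tau\langle Z,v_{t,S_t^*}\rangle+\sum_{L\in\mathcal P_t}\big(-\langle\theta+\tau Z,L\rangle\big)_+.$$
Average over $Z$. The middle term vanishes. Each counted $L$ contributes at least $\varepsilon\,\mathbb E(G-1)_+=c\varepsilon$, where $G$ is standard normal. On the other hand, $F$ is positively homogeneous, so
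$$\mathbb EF(\theta+\tau Z)-\mathbb EF(\theta)=(\sqrt{1+\tau^2}-1)\,\mathbb EF(\theta)\le\tfrac12\tau^2K\sqrt{2\log(2M)}.$$
Dividing by $c\varepsilon$ gives the second bound. ∎

**Proof of Theorem 2.** Given the history, $\theta-\tilde\theta_t\sim\mathcal N(0,2V_{t-1}^{-1})$. Let $\mathcal G_t$ be the event that
$$\langle\theta-\tilde\theta_t,L\rangle\le C_1\sqrt\ell\,\|L\|_{V_{t-1}^{-1}}$$
for every candidate $L$ of round $t$. For a suitable constant $C_1$, a union bound gives $\mathbb P(\mathcal G_t^c)\le1/(MT^2)$. The regret of a round has second moment at most $4K^2M$. By Cauchy–Schwarz, the events $\mathcal G_t^c$ contribute at most $2K$ to the expected regret in total.

On $\mathcal G_t$, inequality (4) gives
$$\langle\theta,L\rangle\le C_1\sqrt\ell\,\|L\|_{V_{t-1}^{-1}}\le C\sqrt\ell\qquad(L\in\mathcal P_t).\tag{5}$$
Let $\bar N(\varepsilon)$ be the expected number of pairs $(t,L)$ such that $\mathcal G_t$ holds, $L\in\mathcal P_t$ and $\varepsilon/2<\langle\theta,L\rangle\le\varepsilon$. Exchanges of value at most $1/T$ contribute at most $2K$ to the regret. Hence
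$$\mathbb ER_1(T)\le4K+K\sum_\varepsilon r(\varepsilon),\qquad r(\varepsilon)=\varepsilon\bar N(\varepsilon)/K,$$
where $\varepsilon$ ranges over $O(\ell)$ powers of two, all at most $C\sqrt\ell$. It suffices to bound each $r(\varepsilon)$.

Write $\lesssim$ for inequality up to constants and powers of $\ell$, and put $a=D/(\nu-p)$. By part 1 of Lemma 2 and the triangle inequality, the set of all candidates is $(C,\nu/D)$-compressible. The trivial count, together with (5) and Lemma 4, gives
$$r(\varepsilon)\le2T\varepsilon,\qquad r(\varepsilon)\lesssim1+\varepsilon^{-1-D/\nu}.\tag{6}$$
Now let $q>0$. For vectors with $\|L\|\le q\varepsilon$, use (5), Lemma 4 and part 2 of Lemma 2. For the others, use Lemma 5. This yields
$$r(\varepsilon)\lesssim1+\frac{q^a}{\varepsilon}+\min\Big\{\frac{T'\varepsilon}{q},\ \frac T{q^2}\Big\},\qquad T'=M^{p+1}T.\tag{7}$$

*The exponent $\rho$.* Taking $q=(T'\varepsilon^2)^{1/(1+a)}$ in (7) gives
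$$r(\varepsilon)\lesssim1+\varepsilon^{-1}(T'\varepsilon^2)^{a/(1+a)}.\tag{8}$$

If $a\le1$, then $\rho=1/2$ and the right side of (8) is nonincreasing in $\varepsilon$. Use (8) for $\varepsilon\ge T'^{-1/2}$, and the first bound in (6) otherwise. Both give $r(\varepsilon)\lesssim\sqrt{T'}$.

If $a>1$, put $h=T'^{-1/(3\nu+D-p)}$, so that $h^{-\nu-D}=T'^\rho$. For $\varepsilon\ge h^\nu$, the second bound in (6) gives $r(\varepsilon)\lesssim h^{-\nu-D}$. For $\varepsilon\le h^\nu$, the right side of (8) is largest at $\varepsilon=h^\nu$. There $T'\varepsilon^2=h^{-(\nu+D-p)}$, and $a/(1+a)=D/(\nu+D-p)$. So again $r(\varepsilon)\lesssim h^{-\nu-D}$.

*The exponent $\rho'$.* Splitting (6) at $\varepsilon=T^{-\nu/(2\nu+D)}$ gives $r(\varepsilon)\lesssim T^{\rho_0}$. Taking $q=(T\varepsilon)^{1/(2+a)}$ in (7) gives
$$r(\varepsilon)\lesssim1+\varepsilon^{-1}(T\varepsilon)^{a/(2+a)},$$
which decreases in $\varepsilon$. Use this for $\varepsilon\ge T^{-2/(4+a)}$, and $r(\varepsilon)\le2T\varepsilon$ otherwise. We obtain $r(\varepsilon)\lesssim T^{(2+a)/(4+a)}$. Since
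$$\frac{2+a}{4+a}=\frac{2(\nu-p)+D}{4(\nu-p)+D},$$
the smaller of this exponent and $\rho_0$ is $\rho'$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

In all our instances, a round consists of $Q$ identical *contests* on disjoint sets of base arms. Each contest has two sides, an *anchor* and a *challenger*. A super arm takes one side of each contest, and rewards add over contests. Any rounds left over at the end offer a single super arm.

We use bump functions, as in Scarlett et al. (2017), but locate them inside the prior. For a nonzero $\psi\in\mathcal H$, put $\varepsilon=1/\|\psi\|_{\mathcal H}$. The isometry $\phi(x)\mapsto f(x)$ sends $\varepsilon\psi$ to a standard normal variable $\xi$ with $\mathbb E[\xi f(x)]=\varepsilon\psi(x)$. Therefore
$$f=f_0+\varepsilon\xi\psi,\qquad\text{with }f_0\text{ independent of }\xi.\tag{9}$$

**Lemma 6.** Consider a block of consecutive rounds, divided into stages $0,\dots,q$ of $n$ rounds each. Suppose that:

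1. $\psi=1$ at exactly one base arm of each challenger in the block, and $\psi=0$ at every other base arm offered in or before the block.
2. In stage $i$, the challenger's reward minus the anchor's is $\kappa(g_i+\varepsilon\xi)$, where $\kappa>0$ and $g_i$ is a function of $f_0$.
3. Either $nQ\varepsilon^2\le C$, or $n=1$ and $q=0$.

Let $\mathcal E$ be the event that some $i^*$ satisfies $g_{i^*}\ge-\varepsilon$ and $g_i\le\varepsilon$ for all $i\le i^*$. Then every algorithm has expected regret at least $c\kappa nQ\varepsilon\,\mathbb P(\mathcal E)$ in the block.

**Proof.** Condition on a value of $f_0$ in $\mathcal E$, and take the least such $i^*$. Fix $z\in[2,3]$. Let $\mathbb P_\pm$ be the law of the interaction up to the end of stage $i^*$, given $\xi=\pm z$. Let $N$ count the challengers chosen in stages $0,\dots,i^*$.

Under $\mathbb P_-$, each of these choices costs at least $\kappa\varepsilon$. Under $\mathbb P_+$, each anchor chosen in stage $i^*$ costs at least $\kappa\varepsilon$. The two conditional regrets thus sum to at least
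$$\kappa\varepsilon\Big(\mathbb E_-N+\frac{nQ}2\mathbb P_+(N<nQ/2)\Big).\tag{10}$$
We claim that (10) is at least $c\kappa nQ\varepsilon$. This is clear if $\mathbb E_-N\ge nQ$. Otherwise, by Markov's inequality, it suffices to show that
$$\mathbb P_-(N\ge nQ/2)+\mathbb P_+(N<nQ/2)\ge c.$$

If $n=1$ and $q=0$, then $N$ is determined before any observation depends on $\xi$, so this sum equals one. In the other case, the chain rule gives
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)=\frac{2z^2\varepsilon^2}{\sigma^2}\,\mathbb E_-N\le C.$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) bounds the sum below by $\frac12e^{-\mathrm{KL}}\ge c$.

To finish, integrate over $z\in[2,3]$ using the symmetry of $\xi$, and then over $f_0$. ∎

**Cubes and blocks.** Divide $\mathcal X$ into $J^D$ cubes of side $h=1/J$. Each cube receives one block of rounds, and all contexts of that block lie inside the cube. Given a fixed nonzero smooth function $\psi_0$ with compact support in $(0,1)^D$, the cube with lowest corner $x^\circ$ receives the bump $\psi(x)=\psi_0((x-x^\circ)/h)$. By (2),
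$$\|\psi\|_{\mathcal H}^2\asymp h^{-2\nu}\int(h^2+|\zeta|^2)^{\nu+D/2}|\hat\psi_0(\zeta)|^2\,d\zeta,\qquad\text{so}\qquad\varepsilon\asymp h^\nu.$$
We bound the expected regret of each block using its own decomposition (9), and add the results. No independence between blocks is needed.

**Parameters for (a) and (b).** Call a pair of positive integers $(J,n)$ *admissible* if $nJ^D\le T$, and either $n=1$ or $nKJ^{-2\nu}\le2^{2\nu+D}$. For every admissible pair we will construct blocks of $n$ rounds with total expected regret at least
$$cKnJ^{D-\nu}.\tag{11}$$
This implies the bound $c\Psi(K,T)$, by taking the best of the following choices.

- The pairs $(1,1)$ and $(\lfloor T^{1/D}\rfloor,1)$ give $cK$ and $cKT^{1-\nu/D}$.
- If $K\le T^{2\nu/D}$, then $J=\lfloor(KT)^{1/(2\nu+D)}\rfloor$ and $n=\lfloor T/J^D\rfloor$ are admissible and give $c(KT)^{\rho_0}$.
- If $K>T^{2\nu/D}$, then $(KT)^{\rho_0}\le KT^{1-\nu/D}$, so the first item suffices.

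**Proof of (a).** Take $Q=K$, and let $\psi_0$ equal one at the center of the unit cube. Both sides of each contest are single arms at the center $y$ of the current cube. Their rewards are $u_\pm(f(y))$, where
$$u_\pm(z)=\tfrac12\big(z\pm\varepsilon\sin(z/\varepsilon)\big).$$
These functions are nondecreasing and 1-Lipschitz.

Condition on $f_0$ and on the history before any round of the block. Then $f(y)/\varepsilon$ is Gaussian, with variance between $(1+(n-1)K\varepsilon^2/\sigma^2)^{-1}\ge c$ and $1$. Whatever its mean, each of the events $\sin(f(y)/\varepsilon)\ge\frac12$ and $\sin(f(y)/\varepsilon)\le-\frac12$ has probability at least $c$. Either choice in a contest therefore has expected regret at least $c\varepsilon$. This proves (11). ∎

**Finite difference contests.** For (b) and (c), place base arms at the points
$$y_j=x^\circ+h\Big(\frac{j+1}{p+2},\frac12,\dots,\frac12\Big),\qquad j=0,\dots,p,$$
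with weights $2^{-p}\binom pj$. The challenger consists of the arms with $p-j$ even, and the anchor consists of the rest. Each side has at most $\lceil(p+1)/2\rceil\le K$ arms, and the instance has exchange order $p$. Choose $\psi_0$ so that $\psi(y_p)=1$ and $\psi(y_j)=0$ for $j<p$.

Write $\Delta f=\sum_j(-1)^{p-j}\binom pjf(y_j)$. The challenger's advantage is $2^{-p}\Delta f=2^{-p}(\Delta f_0+\varepsilon\xi)$. The variable $\Delta f_0$ is a centered Gaussian, and the spectral representation gives
$$\operatorname{Var}\Delta f_0\le\operatorname{Var}\Delta f\le C\int\frac{\min\{1,h|\zeta|\}^{2p}}{(1+|\zeta|^2)^{\nu+D/2}}\,d\zeta\le C\begin{cases}h^{2\nu},&p>\nu,\\ h^{2\nu}\log(e/h),&p=\nu,\\ h^{2p},&p<\nu.\end{cases}\tag{12}$$

**Proof of (b).** An instance of a given exchange order also has every larger order. We may thus assume $p\le\lfloor\nu\rfloor+1$, so that the constants do not depend on $p$. Use $Q=\lfloor K/\lceil(p+1)/2\rceil\rfloor\ge cK$ contests. They need $Q(p+1)\le2K$ base arms.

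Apply Lemma 6 with $q=0$, $\kappa=2^{-p}$ and $g_0=\Delta f_0$. By (12), $\mathbb P(|g_0|\le\varepsilon)$ is at least $c$ if $p>\nu$, and at least $c/\sqrt{\log(eT)}$ if $p=\nu$. This proves (11), with the stated loss when $p=\nu$. ∎

**Proof of (c).** Here $\nu>p\ge1$. We take $Q=1$ throughout.

*The bound $c\sqrt T$.* In all $T$ rounds, offer the anchor $0$ and the challenger $T^{-1/2}e_1$, with unit weights. Let $\psi(x)=\sqrt T\chi(x)x_1$, with $\chi$ as in the proof of Lemma 2. Then $\varepsilon\asymp T^{-1/2}$. Since $\nu>1$, the variance of $g_0=f_0(T^{-1/2}e_1)-f_0(0)$ is at most $C/T$, so $\mathbb P(|g_0|\le\varepsilon)\ge c$. Lemma 6 with $n=T$ and $q=0$ gives regret at least $c\sqrt T$. This also settles (c) for bounded $T$.

*The bound $cT^{(\nu+D)/(3\nu+D-p)}$.* A finite difference contest is now rarely within $\varepsilon$ of a tie. We therefore vary one weight slowly, so that a near tie occurs at some stage.

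By (12), there is a constant $\Lambda$ with $\mathbb P(|\Delta f_0|>\Lambda h^p)\le0.05$. Suppose that $h$ is small enough that $\Lambda h^p\le1$. Set
$$q=\lceil4\Lambda h^p/\varepsilon\rceil,\qquad n=\lceil\varepsilon^{-2}\rceil,\qquad\vartheta_i=\Lambda h^p(1-2i/q).$$
In stage $i$, give the anchor's arm $y_{p-1}$ the weight $2^{-p}(p+\vartheta_i)$, which lies in $[0,1]$. The hypotheses of Lemma 6 hold with $\kappa=2^{-p}$ and
$$g_i=\Delta f_0-\vartheta_if_0(y_{p-1}).$$

The variable $f_0(y_{p-1})=f(y_{p-1})$ is standard normal, so it lies in $[1,2]$ with probability above $0.13$. Suppose that it does, and that $|\Delta f_0|\le\Lambda h^p$. Then
$$g_0\le0\le g_q\qquad\text{and}\qquad|g_{i+1}-g_i|\le\varepsilon\ \text{ for all }i<q.\tag{13}$$
Under (13), the first index with $g_i\ge0$ serves as $i^*$. Hence $\mathbb P(\mathcal E)\ge0.08$, and each block has expected regret at least $cn\varepsilon\ge cJ^\nu$.

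The blocks use $J^D(q+1)n\le CJ^{3\nu+D-p}$ rounds in total. For large $T$ we may therefore take $J=\lfloor cT^{1/(3\nu+D-p)}\rfloor$. The total expected regret is at least $cJ^{\nu+D}\ge cT^{(\nu+D)/(3\nu+D-p)}$.

*Unit weights when $p=1$ and $D\ge2$.* Here we move the challenger instead of varying a weight. The anchor is the center $y$ of the cube, and the challenger in stage $i$ is
$$z_i=y+\tfrac h4\big(-\cos(\pi i/q)e_1+\sin(\pi i/q)e_2\big).$$
Choose $\psi_0$ so that $\psi=1$ on this semicircle and $\psi(y)=0$. Then $\kappa=1$ and
$$g_i=f_0(z_i)-f_0(y)=f(z_i)-f(y)-\varepsilon\xi.$$

A Matérn process with $\nu>1$ has continuously differentiable sample paths (see Da Costa et al., 2023). So there is a constant $\Lambda$ such that $f$ is $\Lambda$-Lipschitz on $\mathcal X$ with probability at least $0.9$. With $q=\lceil\Lambda h/\varepsilon\rceil$, that event implies $|g_{i+1}-g_i|\le\varepsilon$ for all $i<q$.

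As $h\to0$ we have $\varepsilon/h\to0$. Hence $(4g_0/h,4g_q/h)$ converges in law to $(-G,G)$, where $G$ has the nondegenerate centered Gaussian law of $\partial_1f$. By stationarity, the law of this pair is the same for every cube. Thus $\mathbb P(g_0\le0\le g_q)\to1/2$, and (13) has probability at least $1/4$ for small $h$. Since $q\le Ch^{1-\nu}$, the previous choices of $n$ and $J$ give the same bound. ∎

**Proof of Corollary 2.** The lower bounds follow from Theorem 3, with the rewards in part (a) multiplied by $B$. The upper bounds involving $\Psi$ follow from the expectation bound of Theorem 1, with $\alpha=1$ and $\delta=1/2$, together with Corollary 1. Here we use $\sum_{t\le T}t^{-\nu/D}\le CT^{(1-\nu/D)_+}\log(eT)$. The upper bound $\tilde O(T^\rho)$ is Theorem 2. The last statement is the case $p=2K-1$. ∎
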